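# Stochastic Roadmap Simulation: A Short Proof of Convergence to the Boltzmann Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) models molecular motion by a Markov chain on randomly sampled conformations. Apaydin, Brutlag, Guestrin, Hsu, Latombe and Varma proved that, for independent uniform samples, the stationary probability of a fixed set of conformations approximates its Boltzmann probability. Their proof estimates three random averages and carries the errors through a quotient. This paper gives a proof with no quotient to control. An overestimate, or an underestimate, occurs exactly when one sum of independent terms with negative mean is positive, and Markov's inequality bounds that event in one line. If the Boltzmann factor has mean $Z$ and finite supremum $M$, then $4(M/Z)\varepsilon^{-2}\ln(2/\gamma)$ nodes give absolute error at most $\varepsilon$ with probability at least $1-\gamma$, whatever the volume of the set. When the range of the Boltzmann factor on the set is at least 1, the same sum also yields the explicit roadmap size that the three estimates give at a common tolerance.

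**Key words:** stochastic roadmap, Boltzmann distribution, stationary distribution, self-normalized importance sampling.

## 1 Introduction

SRS [ABG+03] replaces the conformation space of a molecule by a random graph, called a roadmap, and molecular motion by a random walk on this graph. The main theorem of [ABG+03] justifies the replacement: with high probability, a roadmap of polynomial size gives a fixed set $S$ nearly its Boltzmann probability. Two features make the original proof long:

- It applies Hoeffding's inequality [Hoe63] to three quantities: the fraction of nodes in $S$, the average Boltzmann factor over those nodes, and the average over all nodes. The second average has a random number of terms, which must be kept positive.
- It passes the three errors through a product and a quotient, and then solves six constraints for the number of nodes.

Shorter arguments follow from the literature on self-normalized importance sampling, since the stationary probability of $S$ is an estimator of that kind. The closest is the Hoeffding inequality for ratios of Douc et al. [DGMO11, Lemma 4]. The shortest versions we know are in [DC22, Proposition 11] and [CST+22, Theorem 8]. They apply a concentration inequality to the numerator, apply it again to the denominator, and combine the results by a perturbation bound for quotients. For bounded Boltzmann factors, this gives a roadmap size quadratic in the ratio $M/Z$ of their supremum to their mean. Bounds for unbounded weights appear in [APSS17, BS26].

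In this paper, we estimate neither the numerator nor the denominator. We multiply the unwanted inequality by the denominator, which leaves a question about the sign of one sum. The polynomial bound then needs only Markov's inequality and $e^x\le 1+x+x^2$ for $|x|\le1$. It uses no concentration theorem and no lemma on quotients, and it is linear in $M/Z$.

The ingredients are classical. Clearing the denominator of a random ratio goes back to Fieller [Fie54]. Huber [Hub64] studies an estimator through the sign of its estimating equation, and Owen [Owe25] treats self-normalized importance sampling through estimating equations. The exponential form of Markov's inequality is due to Bernstein and Chernoff [Che52]. Our contribution is to show that these ideas alone prove the roadmap theorem.

Section 2 fixes the notation. Section 3 defines roadmaps and states the results, and Section 4 concludes. The proofs are in Appendices A and B, and use no result of [ABG+03].

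## 2 Preliminaries

Let $\mathcal C$ be the conformation space and $\mu$ its volume, normalized so that $\mu(\mathcal C)=1$. All sets and functions are assumed measurable. A conformation $v$ with energy $E(v)$ has *Boltzmann factor*
$$w(v)=\exp(-E(v)/k_BT)>0 .$$
We assume that $w$ is integrable. The normalization constant and the *Boltzmann distribution* are
$$Z=\int_{\mathcal C}w\,d\mu,\qquad \beta(S)=\frac1Z\int_S w\,d\mu .$$
Let $M=\sup_{\mathcal C}w$, and let $\|w\|_A=\sup_Aw-\inf_Aw$ be the range of $w$ over a set $A$. Since $\inf_{\mathcal C}w\le Z$,
$$M/Z\le 1+\|w\|_{\mathcal C}/Z. \tag{1}$$

## 3 Stochastic conformational roadmaps

### 3.1 Roadmap construction

The nodes $v_1,\dots,v_N$ of a roadmap are drawn independently from $\mu$. Certain pairs of distinct nodes are declared neighbors. The rule for choosing them is irrelevant here, provided that the relation is symmetric. Write $w_i=w(v_i)$, and let $d_i$ be the number of neighbors of $v_i$. The walk proposes a uniformly random neighbor and accepts it by the Metropolis–Hastings rule [Has70]. For neighbors $v_i$ and $v_j$, the transition probability is therefore
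$$P_{ij}=\frac1{d_i}\min\Big\{1,\ \frac{w_j/d_j}{w_i/d_i}\Big\}. \tag{2}$$
All other off-diagonal entries are 0, and $P_{ii}=1-\sum_{j\ne i}P_{ij}$.

### 3.2 Relationship with the Boltzmann distribution

We first identify the limit behavior of the walk.

**Lemma 1** *The distribution*
$$\pi(S)=\frac{\sum_i w_i\mathbf 1_S(v_i)}{\sum_i w_i} \tag{3}$$
*is stationary for the walk. If the roadmap is connected, there is no other stationary distribution.*

*Proof:* See Appendix A.

**Theorem 1** *Fix $S\subseteq\mathcal C$, $\varepsilon>0$, $\delta\ge0$ and $0<\gamma<1$. For all sufficiently large $N$, a roadmap with $N$ independent uniform nodes satisfies*
$$(1-\delta)\beta(S)-\varepsilon\ \le\ \pi(S)\ \le\ (1+\delta)\beta(S)+\varepsilon \tag{4}$$
*with probability at least $1-\gamma$. If $w$ is bounded, it suffices that*
$$N\ \ge\ \frac{4M}{Z}\cdot\frac{\ln(2/\gamma)}{(\varepsilon+\delta\beta(S))^2}. \tag{5}$$

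*Proof:* See Appendix B.1.

By (1), any $N\ge4(1+\|w\|_{\mathcal C}/Z)\,\varepsilon^{-2}\ln(2/\gamma)$ is enough. This proves the polynomial bound of [ABG+03, Theorem 1]. It also removes the assumption $\mu(S)>0$ and the dependence on $1/\mu(S)$ and $1/\delta$. The appendix of [ABG+03] adds an explicit roadmap size for the case $\|w\|_S\ge1$, which we treat in Appendix B.2.

As in the original proof, probabilities refer to the independent sampling of the nodes. Suppose instead that disconnected roadmaps are discarded, and that a roadmap is connected with probability at least $c>0$. Applying the theorem with $c\gamma$ in place of $\gamma$ then gives the same guarantee for the retained roadmap.

### 3.3 Dependence on the energy landscape

The factor $M/Z$ in (5) cannot be avoided. Let $\mathcal C=[0,1]$, $S=[0,\frac12]$ and $0<\kappa\le\frac12$. Set $w=1+\kappa$ on the well $(1-\kappa,1]$ and $w=\kappa$ elsewhere. Then $Z=2\kappa$, $M\le\frac32$ and $\beta(S)=\frac14$.

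With probability $(1-\kappa)^N\ge e^{-ZN}$, no node lies in the well. Given this event, $\pi(S)$ is the fraction of nodes in $S$, which is at least $\frac12$ with probability at least $\frac12$. So if $\varepsilon+\delta/4<\frac14$ and $\gamma<\frac12$, the guarantee of Theorem 1 requires
$$N\ \ge\ \frac1Z\ln\frac1{2\gamma}\ \ge\ \frac{2M}{3Z}\ln\frac1{2\gamma}.$$

The example also settles how the parameters of the original theorem must be read. The normalization constant has to enter through $1/Z$. The range of $w$ over all of $\mathcal C$ has to enter too, because dividing $w$ by $\kappa$ gives $Z=2$ and $\|w\|_S=0$ without changing $\pi$ or $\beta$.

## 4 Conclusion and future work

The convergence of SRS to the Boltzmann distribution reduces to the fact that a sum of independent terms with negative mean is rarely positive. The reduction works because the stationary distribution does not depend on the edges of the roadmap. Kinetic quantities, such as the probability of folding, do depend on the edges, and our argument says nothing about them. It would be interesting to find equally short error bounds for these quantities.

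## A Proof of Lemma 1

*Proof:* By (2), neighbors satisfy $w_iP_{ij}=\min\{w_i/d_i,\,w_j/d_j\}$. Hence $w_iP_{ij}=w_jP_{ji}$ for all $i,j$, and summing over $i$ shows that $\pi$ is stationary.

If $\nu$ is any stationary distribution, the same identity shows that $h_i=\nu_i/w_i$ satisfies $h_j=\sum_iP_{ji}h_i$. So if $h$ is maximal at a node, it is maximal at all neighbors of that node. On a connected roadmap $h$ is therefore constant, and $\nu=\pi$. ∎

## B Proof of Theorem 1

### B.1 The polynomial bound

*Proof:* Put $\eta=\varepsilon+\delta\beta(S)$. Inequality (4) fails only if $\pi(S)>t$ for $t=\beta(S)+\eta$, or $\pi(S)<t$ for $t=\beta(S)-\eta$. We bound the probability of each event by $\gamma/2$. We may assume $0\le t\le1$, since otherwise the event is empty. In particular, $\eta\le1$.

For $v$ drawn from $\mu$, define
$$Y(v)=\pm\,w(v)\,\big(\mathbf 1_S(v)-t\big),$$
with the plus sign for the first event and the minus sign for the second. By (3), the event is exactly $\sum_iY(v_i)>0$. Moreover,
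$$\mathbb E\,Y=-Z\eta,\qquad |Y|\le w .$$
Since the mean is negative, the probability of the event tends to 0 by the law of large numbers.

If $w$ is bounded, then $\mathbb E\,Y^2\le\mathbb E\,w^2\le MZ$. Take $\lambda=\eta/(2M)$, so that $|\lambda Y|\le1$. Markov's inequality, independence, and the inequality $e^x\le1+x+x^2$ for $|x|\le 1$ give
$$\Pr\Big[\sum_iY(v_i)>0\Big]\ \le\ \big(\mathbb E\,e^{\lambda Y}\big)^N\ \le\ \big(1-\lambda Z\eta+\lambda^2MZ\big)^N\ \le\ e^{-NZ\eta^2/(4M)} . \tag{6}$$
Under (5), the right side is at most $\gamma/2$. ∎

### B.2 The explicit size from the three estimates

Theorem 1 is now proved. We show next that the same sum also recovers the constants of the longer argument. Suppose $m=\mu(S)>0$, and let $a=Z\beta(S)/m$ be the mean of $w$ over $S$.

The explicit size in [ABG+03] comes from estimating $m$, $a$ and $Z$ to a common tolerance $\tau$, each with failure probability $\gamma/3$. These estimates give
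$$\pi(S)\ \le\ \frac{(m+\tau)(a+\tau)}{Z-\tau}\ =\ \Big(1+\frac{\tau(Z+m)}{m(Z-\tau)}\Big)\beta(S)+\frac{\tau(m+\tau)}{Z-\tau}.$$
The tolerance is accordingly chosen so that
$$0<\tau<\min\{m,Z\},\qquad \delta\ge\frac{\tau(Z+m)}{m(Z-\tau)},\qquad \varepsilon\ge\frac{\tau(m+\tau)}{Z-\tau}. \tag{7}$$
The estimate of $a$ uses at least $(m-\tau)N$ nodes. When $\|w\|_S\ge1$, Hoeffding's inequality therefore calls for $Q^2\ln(6/\gamma)/(2\tau^2)$ nodes, where
$$Q=\max\Big\{\frac{\|w\|_S}{\sqrt{m-\tau}},\ \|w\|_{\mathcal C}\Big\}.$$
The final displayed formula was missing from our copy of [ABG+03], so we have rederived this size from the argument given there. The statement below covers every admissible $\tau$, and hence any closed form obtained by solving (7).

**Theorem 1 (supplement)** *Suppose that $w$ is bounded, $\|w\|_S\ge1$, and $\tau$ satisfies (7). Then (4) holds with probability at least $1-\gamma$ whenever $N\ge Q^2\ln(2/\gamma)/(2\tau^2)$.*

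*Proof:* Keep $\eta$, $t$ and $Y$ from B.1, and put $r=\tau/Q$. By the first inequality in (6), it suffices to find $\lambda>0$ with $\mathbb E\,e^{\lambda Y}\le e^{-2r^2}$.

Write $\pm Y=a\mathbf 1_S+(w-a)\mathbf 1_S-tw$. A standard deviation is at most half the range, so the three terms have standard deviations at most $a\sqrt{1-m}$, $\sqrt m\,\|w\|_S/2$ and $t\|w\|_{\mathcal C}/2$. The standard deviation of $Y$ is thus at most
$$\sigma=a\sqrt{1-m}+Q(m+t)/2>0 .$$

Since $Q^{-2}\le m-\tau<1$, the inequality $2x\le\frac12+2x^2$ gives
$$\frac{2\sqrt{1-m}}{Q}+\frac{\tau}{Q^2}\ \le\ \frac12+2(1-m+\tau)(m-\tau)\ \le\ 1 .$$
Together with $M\le a+Q$ and $Q\ge1$, this yields the first inequality in
$$2r\sigma+r^2M\ \le\ \tau(a+m+t+\tau)\ \le\ Z\eta . \tag{8}$$
The second holds because (7) gives $(Z-\tau)\eta\ge\tau(m+\tau+a+\beta(S))$, and $t\le\beta(S)+\eta$.

We finish with Bernstein's classical estimate. The values of $Y$ lie in an interval of length $M$, so $|Y-\mathbb E\,Y|\le M$. Take $\lambda=2r/(\sigma+rM)$, which is less than $2/M$. Expanding the exponential and using $k!\ge2^{k-1}$, we get
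$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\ \le\ 1+\sum_{k\ge2}\frac{\lambda^k\sigma^2M^{k-2}}{2^{k-1}}\ =\ 1+\frac{\lambda^2\sigma^2}{2-\lambda M}\ =\ 1+\lambda r\sigma .$$
By (8), it follows that $\mathbb E\,e^{\lambda Y}\le e^{-\lambda(Z\eta-r\sigma)}\le e^{-\lambda r(\sigma+rM)}=e^{-2r^2}$. ∎
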